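\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*),leftmargin=2.2em,itemsep=0pt,topsep=2pt}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathbf I}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}

\title{Nonparametric Bi-directional Mendelian Randomization without Valid
Instruments: Identification, a Sharp Sample-Size Threshold and Minimax Rates}
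\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\small
Mendelian randomization can identify a linear feedback loop between two traits
without any valid instrument, provided that the direct genetic effects on the
traits are independent and non-Gaussian. We show that neither linearity nor the
restriction to two traits is needed. We consider $d$ traits in a stable feedback
system with unknown smooth, nonseparable structural functions and unmeasured
non-genetic confounding. There are $N$ variants in linkage disequilibrium, each
of which is weak and may act directly on every trait. From $n$ individuals, the
whole system can be estimated consistently if and only if $N\to\infty$ and
$n/N^{3/4}\to\infty$. This is the same threshold as in the linear model, and it
allows $n\ll N$. Under a nondegeneracy condition on the confounder distribution,
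the minimax rate for an individual counterfactual, with $s$-smooth structural
functions, is
\[
 \Big(\frac{n^2}{n+N}\Big)^{-s/(2s+d)}+\frac{N^{3/2}}{n^2}+\frac1{\sqrt N}.
\]
The first term is the rate of ordinary nonparametric regression, so there is no
loss from ill-posedness. The estimator unmixes polygenic scores by independent
component analysis and then reads the structural equations from the conditional
mean and variance of the scores given the traits.

\medskip
\noindent\textbf{Keywords:} Feedback systems; Independent component analysis;
Invalid instruments; Minimax rate; Nonlinear Mendelian randomization.
\end{abstract}

\section{Introduction}

A Mendelian randomization (MR) study of complex traits meets four difficulties at
once. The traits may affect each other, the effects may be nonlinear and vary
between people, most variants are pleiotropic, and most are very weak. Existing
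methods treat these difficulties in separate groups. Stratification methods for
nonlinear MR take a valid instrument and a causal direction as given
\citep{staley,tian}. \citet{liguo} allow a nonlinear outcome model and some
invalid instruments, but need most instruments to be valid and exclude feedback.
The bi-directional methods of \citet{darrous} and \citet{liye} allow pleiotropy
within a linear model.

\citet{mozhao} recently showed that a linear two-trait feedback system is
identified even if no variant is valid. Under their independent direct effect
(InDiE) assumption, genome-wide association study (GWAS) estimates follow a noisy
independent component analysis (ICA) model, and stability determines which source
belongs to which trait. They leave structural recovery for more than two traits
as an open problem. Their argument also appears to depend on linearity, since ICA
returns a single matrix, whereas a nonlinear system has a different total-effect
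matrix for each person.

Nonparametric simultaneous equations have been studied in econometrics by
\citet{matzkin08,matzkin15} and \citet{berry}, whose residual index model we
adopt. That theory requires, for each equation, an observed instrument that is
excluded from the other equations. In MR the natural candidate is the direct
genetic value of the trait. It is unobserved, it depends on $N$ unknown
coefficients, and it cannot be recovered when the sample is much smaller than $N$.

\subsection{Our approach and contributions}

We study the system
\begin{equation}\label{eq:model}
 T_k=f_k(T_{-k},V_k),\quad k=1,\dots,d,\qquad V=G+U,\qquad G=\alpha^\top Z,
\end{equation}
where $T$ contains the traits, $Z\in\R^N$ the genotypes,
$\alpha\in\R^{N\times d}$ the direct genetic effects and $U$ the non-genetic
disturbances. The functions $f_k$ and the joint distribution of $U$ are unknown.
Write $V=r(T)$ for the equations solved for their indices. The map $r$ determines
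the $f_k$, and hence the outcome of every intervention.

Our first contribution is identification. The ordinary linear GWAS of the
nonlinear system still follows an ICA model, whose mixing matrix $J$ is the
population average of the individual total-effect matrices. We show that a
stability condition survives this averaging and orders the columns of $J$ for any
$d$. Unmixing the all-variant polygenic scores by $J^{-1}$ gives a score $P$ that
behaves like $G$ plus a large independent error. In the polygenic limit this
error cancels from the formula
\begin{equation}\label{eq:formula}
 \nabla r(t)=\{\Var(P)-\Var(P\mid T=t)\}^{-1}\,\nabla_t\E(P\mid T=t).
\end{equation}

Our second contribution is the exact sample-size requirement
(Theorem~\ref{thm:threshold}). The functions $f_k$ and the confounder distribution
are consistently estimable precisely when $N\to\infty$ and $n\gg N^{3/4}$. The
lower bound uses only linear systems, so removing linearity does not move the
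threshold. For comparison, estimating the effect-size distribution in a linear
regression needs $n\ge N^{1-o(1)}$ \citep{fan}, and \citet{sawaya} estimate the
link of a dense single-index model by deconvolution with $n$ proportional to $N$.

Our third contribution is the minimax rate for individual counterfactuals, without
logarithmic factors and for all $n$ and $N$ (Theorem~\ref{thm:rate}). It is the
regression rate of \citet{stone} at sample size $n^2/(n+N)$, plus the error of
estimating $J$. Nonparametric instrumental regression, in contrast, is in general
an ill-posed problem with slower rates \citep{hall}. To our knowledge, no
consistent estimator was previously available for a nonparametric feedback system
in which every instrument is weak and invalid.

Several ingredients are borrowed. The ICA view of bi-directional MR is due to
\citet{mozhao} and builds on \citet{comon} and \citet{lacerda}; fourth moments of
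GWAS estimates were used earlier by \citet{oconnor}. Our ordering rule is a version
of the cycle-product rule of \citet{backshift} for linear systems. The use of a
nonsingular log-density Hessian to identify $r$ is due to \citet{berry}. Formula
\eqref{eq:formula} combines it with Tweedie's formula \citep{efron} and inverse
regression \citep{li91}. The lower bounds use measure-preserving maps, as in
\citet{hyvarinen}, and higher-order Stein kernels, as in \citet{fathi}.

Section~\ref{sec:model} states the model, Section~\ref{sec:id} gives the
identification result and the estimator, and Section~\ref{sec:theory} gives the
threshold and the rate. Section~\ref{sec:disc} discusses limitations. All proofs
are in the Supplementary Material.

\section{Nonparametric feedback model}\label{sec:model}

Fix integers $d\ge2$ and $s\ge2$ and a large constant $L$, and put
$\lambda=1-1/L$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or
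tensor.

\subsection{Cyclic structural model}

\begin{assumption}[Smoothness and stability]\label{as:f}
For each $k$:
\begin{enumerate}
\item $f_k(0,0)=0$, $\partial f_k/\partial v\ge1/L$, and the partial derivatives of
$f_k$ of orders $1,\dots,s-1$ are bounded by $L$ and $L$-Lipschitz;
\item $\sum_{l\ne k}|\partial f_k/\partial t_l|\,w_l\le\lambda w_k$ everywhere, for
unknown weights $w\in[1/L,L]^d$ common to all equations.
\end{enumerate}
\end{assumption}

The condition $f_k(0,0)=0$ only fixes the origin of $U_k$. For two traits and
linear equations, part~(ii) holds for some $L$ exactly when
$|\beta_{12}\beta_{21}|<1$, the condition of \citet{mozhao}. Because $f_k$ need not
be additive, causal effects may depend on the dose, on the other traits, and on
the person's genetic and non-genetic background through $V_k$.

Let $r_k(t)$ be the solution $v$ of $t_k=f_k(t_{-k},v)$. By Lemma~\ref{lem:stab},
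$r$ has an inverse $S$, and $T=S(V)$ is the unique equilibrium. The individual
total-effect matrix is
\[
 A(v)=\nabla S(v)=(\Id-B)^{-1}D,\qquad B_{kl}=\partial f_k/\partial t_l,\quad
 D=\operatorname{diag}(\partial f_k/\partial v),
\]
where $B_{kk}=0$ and the derivatives are evaluated at the equilibrium.

Consider a person with traits $t$ and an intervention that sets the traits in a
nonempty proper subset $\cI$ to $x$. The other traits then settle at a new
equilibrium. The counterfactual trait vector $\vartheta$ is the unique solution of
\begin{equation}\label{eq:cf}
 \vartheta_{\cI}=x,\qquad r_k(\vartheta)=r_k(t)\quad(k\notin\cI).
\end{equation}
As $x$ varies, $\vartheta$ traces this person's dose--response curve.

\subsection{Genotypes, direct effects and confounding}

\begin{assumption}[Genotypes]\label{as:Z}
The $Z_j$ have mean zero, variance one and $|Z_j|\le L$. They form mutually
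independent linkage disequilibrium (LD) blocks of at most $L$ variants.
\end{assumption}

Let $R$ be the LD correlation matrix, which may be singular, and let
$\ell_j=\sum_lR_{jl}^2$ be the LD scores. Our estimators use $R$ only through
$\bar\ell=N^{-1}\sum_j\ell_j$ and $\bar\ell_2=N^{-1}\sum_j\ell_j^2$.

\begin{assumption}[InDiE]\label{as:alpha}
We have $\alpha_{jk}=\xi_{jk}/\sqrt N$, where the $\xi_{jk}$ are independent, with
laws depending only on $k$, mean zero, variance one and $\E\xi_{jk}^8\le L$. Their
fourth cumulants satisfy $|\kappa_k|\ge1/L$ for all but at most one $k$.
\end{assumption}

The factor $N^{-1/2}$ keeps the genetic variance bounded, and the unit variance
fixes the scale of $V_k$. All entries of $\alpha$ may be nonzero.

Let $G^\circ\sim\mathbb N(0,\Id)$ be independent of $U$, let $\rho$ be the density
of $G^\circ+U$, and define
\[
 \psi=-\log\rho,\qquad J=\E A(G^\circ+U).
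\]

\begin{assumption}[Confounding and relevance]\label{as:U}
\leavevmode
\begin{enumerate}
\item $U$, $Z$ and $\alpha$ are independent and $\E|U|^4\le L$. The density $\rho_U$
of $U$ and its derivatives up to order five are bounded by $L$ in $L^\infty$ and
in $L^1$.
\item $J$ is nonsingular and $|J^{-1}|\le L$.
\end{enumerate}
\end{assumption}

No form of independence is imposed on the coordinates of $U$. Part~(ii) says that
the limiting additive genetic covariance matrix $JJ^\top$ of the traits is
nonsingular. After enlarging $L$, it is automatic for linear systems and, by
Lemma~\ref{lem:stab}(ii), for every system with $d=2$.

The matrix $\alpha$ is drawn once. Given $\alpha$, we observe $n\ge6$ independent
copies of $(Z,T)$. We fix any genotype distribution satisfying
Assumption~\ref{as:Z} and write $\mathcal P$ for the class of models satisfying
the other three assumptions. No constant below depends on the genotype
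distribution except through $L$.

\section{Identification and estimation}\label{sec:id}

\subsection{Identification in the polygenic limit}

Write $J_k$ for the $k$th column of $J$. We say that a square matrix $J'$ is
\emph{ordered} if its diagonal is nonnegative and no permutation of its columns
increases $\prod_k|J'_{kk}|$. Any matrix can be ordered by permuting its columns
and changing their signs; this is a linear assignment problem. Define
\begin{equation}\label{eq:mDQ}
 m=(\nabla\psi)\circ r,\qquad \Delta=(\nabla^2\psi)\circ r,\qquad
 Q=(\nabla^2\rho/\rho)\circ r=mm^\top-\Delta .
\end{equation}

\begin{theorem}[Identification]\label{thm:id}
Suppose Assumptions~\ref{as:f}, \ref{as:alpha} and~\ref{as:U} hold.
\begin{enumerate}
\item If an ordered matrix $J'$ satisfies $J'J'^\top=JJ^\top$ and
$\sum_k\kappa_k'(J_k')^{\otimes4}=\sum_k\kappa_kJ_k^{\otimes4}$ for some $\kappa'$,
then $J'=J$.
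\item Let $T=S(G^\circ+U)$ and $P=G^\circ+e$, where $e$ is independent of
$(G^\circ,U)$ with mean zero and finite variance. Then
\[
 \E(P\mid T=t)=m(t),\qquad \Var(P)-\Var(P\mid T=t)=\Delta(t).
\]
The matrix $\Delta(t)$ is nonsingular on a dense open set, and there
$\nabla r=\Delta^{-1}\nabla m$. Consequently $m$, $\Delta$ and the law of $T$
determine $f$ and the law of $U$.
\end{enumerate}
Part~(ii) uses only Assumption~\ref{as:f} and holds for every law of $U$.
\end{theorem}

For $d\ge3$, stability cannot be weakened to a condition on the spectral radius
of $B$, even for linear systems. Take
\[
 \Id-B=\begin{pmatrix}1&1&0.4\\-0.8&1&1\\1&0.4&1\end{pmatrix},
\]
and obtain $\Id-B'$ by moving the last row to the top. The two systems are
observationally equivalent. Both $B$ and $B'$ have zero diagonal, characteristic
polynomial $z^3+0.872$ and two-cycle products $-0.8,0.4,0.4$. Thus both are Schur
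stable and remain so under every intervention.

\subsection{Unmixed polygenic scores}\label{sec:score}

Split the sample into six folds of size $\lfloor n/6\rfloor$. For $a=1,\dots,4$,
let $\wh\Gamma_j^{(a)}\in\R^d$ be the average of $Z_jT$ in fold $a$; these are
ordinary marginal GWAS estimates. Put
\[
 \wh M_2=\sum_j\wh\Gamma_j^{(1)}\otimes\wh\Gamma_j^{(2)},\qquad
 \wh M_4=N\sum_j\wh\Gamma_j^{(1)}\otimes\wh\Gamma_j^{(2)}\otimes
 \wh\Gamma_j^{(3)}\otimes\wh\Gamma_j^{(4)},
\]
and $\Pi(M)_{abce}=M_{ab}M_{ce}+M_{ac}M_{be}+M_{ae}M_{bc}$. Throughout, $C_0$ is a
sufficiently large constant depending on $(d,s,L)$. Minimise
\begin{equation}\label{eq:ica}
 |\wh M_2-\bar\ell J'J'^\top|+
 \Big|\wh M_4-\bar\ell_2\Pi(J'J'^\top)-\sum_k\kappa_k'(J_k')^{\otimes4}\Big|
\end{equation}
over $|J'|,|\kappa'|\le C_0$, and order the minimiser to obtain $\wh J$. The unmixed
score of a person in fold 5 or 6 is
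\[
 P=(\bar\ell\wh J)^{-1}\sum_{j=1}^N\wh\Gamma_j^{(1)}Z_j,
\]
with $P=0$ if $\wh J$ is singular. No variant is selected and $R$ is not inverted.

\subsection{Recovery of the structural equations}\label{sec:est}

Define
\begin{equation}\label{eq:rates}
 \sigma^2=1+\frac Nn,\quad n_{\rm eff}=\frac n{\sigma^2}=\frac{n^2}{n+N},\quad
 \delta=\frac{\sigma^4}{\sqrt N},\quad
 \eps=\min\big\{1,\;n_{\rm eff}^{-s/(2s+d)}+\delta\big\},
\end{equation}
so that $\delta\asymp N^{-1/2}+N^{3/2}/n^2$. Take bandwidths $h=\eps^{1/s}$ and
$b=h^{1/2}$, and write $\cC_a(t)=t+[-a,a]^d$ and $\cK=[-L,L]^d$. To \emph{clip} a
quantity is to project it on the ball of radius $C_0$.

\begin{enumerate}[label=\arabic*.]
\item Using the members of fold 5 with $T\in\cC_h(t)$, regress $P$ by least squares
on the monomials of degree less than $s$ in $(T-t)/h$. Let $\wh m(t)$ be the clipped
intercept. Let $\wh\Sigma$ be the average of $PP^\top$ over all of fold 5.
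\item Using the members of fold 6 with $T\in\cC_b(t)$, regress $PP^\top-\wh\Sigma$ on
the monomials of degree less than $2s$ in the clipped value of
$\{\wh m(T)-\wh m(t)\}/b$. Let $\wh Q(t)$ be the clipped intercept.
\item Let $\wh\Delta=\wh m\wh m^\top-\wh Q$. Put $\wh W=\wh\Delta^{-1}$ if this inverse
exists and has norm at most $C_0$, and $\wh W=0$ otherwise. With
$M=\lceil1/\eps\rceil$ and $t^i=it/M$, set
\[
 \wh r(t)=\sum_{i=1}^M\wh W(t^i)\{\wh m(t^i)-\wh m(t^{i-1})\}.
\]
\item Let $\wh\vartheta$ minimise $|\wh r_{\cI^c}(t')-\wh r_{\cI^c}(t)|$ over a grid of
mesh $\eps$ in $\{t'\in\cK:t'_\cI=x\}$.
\end{enumerate}

The choice of regressor in Step 2 matters. The response $PP^\top$ is much noisier
than $P$, and $Q$ has only $s$ derivatives as a function of $t$. As a function of
$m(t)$, however, it is infinitely smooth wherever $\Delta$ is nonsingular, because
$\rho$ is a Gaussian convolution. This permits the much wider window $b$.

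\section{Theoretical properties}\label{sec:theory}

\subsection{The sample-size threshold}

The next result shows that the estimated score can replace the ideal score of
Theorem~\ref{thm:id}, although its variance may diverge and the genotypes may be
discrete. In its statement, expectations are over a new individual, with $\alpha$
and folds 1--4 held fixed, and $\Sigma_P=\E PP^\top$.

\begin{proposition}[Validity of the unmixed score]\label{prop:score}
For each $\eta>0$ there are constants $C,C_q,\delta_0>0$ with the following property.
If $\delta\le\delta_0$, then under every model in $\mathcal P$, with probability at
least $1-\eta$, we have $|\wh J-J|\le C\delta$, $\E|P|^q\le C_q\sigma^q$ for all
$q\ge1$, and
\begin{equation}\label{eq:score}
 \sup_v\Big|\E\big\{\rho_U(v-G)\,(1,\;P,\;PP^\top-\Sigma_P)\big\}
 -(\rho,\;-\nabla\rho,\;\nabla^2\rho)(v)\Big|\le C\delta .
\end{equation}
\end{proposition}

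Let $\theta$ denote the pair formed by $f$ and the law of $U$. Let
$\operatorname{dist}$ be a metric for locally uniform convergence of the first
component and weak convergence of the second.

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Let $L$ be sufficiently large, and consider any sequence of pairs $(n,N)$. There are
estimators with
\[
 \sup_{\mathcal P}\Pp\{\operatorname{dist}(\wh\theta,\theta)>\eta\}\to0
 \quad\text{for every }\eta>0
\]
if and only if $N\to\infty$ and $n/N^{3/4}\to\infty$. The condition remains necessary
if the system is known to be linear and the laws of $U$ and $\xi$ are known.
\end{theorem}

Individual counterfactuals and limiting interventional distributions are continuous
functions of $\theta$, so they are also estimated consistently. No shape condition
on $\rho_U$ is needed.

\subsection{Minimax rate for counterfactuals}

Fix $t$, $\cI$ and $x\ne t_\cI$, and take $L$ large enough that $t\in\cK$. Let
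$\mathcal P_{\rm reg}$ consist of the models in $\mathcal P$ for which
$\vartheta\in\cK$ and
\begin{equation}\label{eq:reg}
 |\det\Delta(t')|\ge1/L\qquad\text{for all }t'\in\cK .
\end{equation}
For suitable $L$, this holds for every Gaussian $U$, with any nonsingular covariance,
and more generally if $-\nabla^2\log\rho_U\succeq c\Id$. Indeed,
$\nabla^2\psi(v)=\Id-\Var(U\mid G^\circ+U=v)$, and the inequality of \citet{bl} bounds
the conditional variance by $(1+c)^{-1}\Id$.

\begin{theorem}[Minimax rate]\label{thm:rate}
Let $L$ be sufficiently large, and let $\eps$ be as in \eqref{eq:rates}.
\begin{enumerate}
\item For each $\eta>0$ there is a constant $C$ such that, for all $n$ and $N$,
\[
 \sup_{\mathcal P_{\rm reg}}\Pp(|\wh\vartheta-\vartheta|>C\eps)\le\eta .
\]
\item There is a constant $c>0$ such that, for all $n$ and $N$ and every estimator
$\widetilde\vartheta$,
\[
 \sup_{\mathcal P_{\rm reg}}\Pp(|\widetilde\vartheta-\vartheta|\ge c\eps)\ge1/4 .
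\]
\end{enumerate}
\end{theorem}

The two parts of the rate have separate origins. The weakness of the variants
reduces the sample size from $n$ to $n_{\rm eff}$. Their invalidity adds the error
$\delta$ of estimating one $d\times d$ matrix. The lower bound holds for each genotype
distribution, even when that distribution is known.

\section{Discussion and conclusion}\label{sec:disc}

InDiE gives access to much more than two regression coefficients. It supplies a noisy
measurement of each trait's direct genetic value, and the first two conditional
moments of these measurements determine the feedback system. Neither the genetic
values nor the distribution of the direct effects has to be estimated.

The results also show what the linear ICA analysis targets when the system is
nonlinear. For two traits, $A_{21}=B_{21}A_{11}$, so
$J_{21}/J_{11}=\E(A_{11}B_{21})/\E(A_{11})$. This is an average of individual causal
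slopes with positive weights, analogous to the estimand of \citet{agi} for a valid
instrument.

There are several limitations. The second stage needs individual-level data on
continuous traits. Genetic and non-genetic inputs must enter each equation through
one additive index, InDiE excludes heritable confounders outside the system, and our
LD blocks have bounded size. Without \eqref{eq:reg} we prove consistency but give no
rate. The estimator is tuned using $s$ and $L$, and we have not studied its
finite-sample performance or constructed confidence intervals.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{supp.\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{center}{\Large\bfseries Supplementary Material}\end{center}

\noindent
Constants in $\lesssim$ and $O(\cdot)$ may depend on $d,s,L$, the error probability
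$\eta$, a moment order $q$ and the fixed intervention. They do not depend on $n$, $N$ or
the model. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Since
$\sigma\ge\max\{1,(N/n)^{1/2}\}$,
\[
 \delta\ge\sigma^3n^{-1/2}\ge\sigma^2n^{-1/2}\ge n^{-1/2}.
\]
Since $\rho$ is a Gaussian convolution and $\E|U|^4\le L$, each derivative of $\rho$ is
uniformly bounded and $\rho$ is uniformly bounded below on compact sets. Each derivative
of $\psi$ is therefore uniformly bounded on compact sets.

\section{Proofs of the identification results}

\subsection{Stability and ordering}

\begin{lemma}\label{lem:stab}
Under Assumption~\ref{as:f}:
\begin{enumerate}
\item $r$ is a bijection with $r(0)=0$, and the derivatives of $r$ and $S=r^{-1}$ of orders
$1,\dots,s-1$ are uniformly bounded and Lipschitz. Equation \eqref{eq:cf} has a unique
solution, and $|t'-t''|\lesssim|r_{\cI^c}(t')-r_{\cI^c}(t'')|$ whenever $t'_\cI=t''_\cI$.
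\item $J_{kk}\ge1/(2L)$, and $\prod_k|J_{\pi(k)k}|\le\lambda^2\prod_kJ_{kk}$ for every
permutation $\pi$ other than the identity.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $|y|_w=\max_k|y_k|/w_k$. For fixed $v$, the map $t\mapsto(f_k(t_{-k},v_k))_k$ is a
$\lambda$-contraction in this norm, and remains so if the coordinates in $\cI$ are held
fixed. It is also Lipschitz in $v$. Its fixed point therefore exists, is unique and is
Lipschitz in $v_{\cI^c}$. This gives the assertions about \eqref{eq:cf} and, taking $\cI$
empty, the existence of a Lipschitz inverse $S$. The derivative bounds follow from the
implicit and inverse function theorems, because $\partial f_k/\partial v\ge1/L$.

For (ii), the $k$th column $y$ of $A(v)$ satisfies $y=By+D_{kk}e_k$, where $e_k$ is the
$k$th basis vector. For $l\ne k$ this gives $|y_l|/w_l\le\lambda|y|_w$, so
$|y|_w=|y_k|/w_k$. The $k$th coordinate then gives $|y_k-D_{kk}|\le\lambda|y_k|$, whence
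$y_k\ge D_{kk}/2$. Thus
\[
 A_{kk}\ge1/(2L),\qquad |A_{lk}|\le\lambda(w_l/w_k)A_{kk}\quad(l\ne k).
\]
The weights do not depend on $v$, so $J$ satisfies the same inequalities. In the product
over $k$ the weights cancel, and $\pi$ moves at least two indices.
\end{proof}

\begin{lemma}\label{lem:ica}
Let $1\le c_4\le L$. Suppose that $J'$ is ordered, $|\kappa'|\le C_0$, and
\[
 |J'J'^\top-JJ^\top|+\Big|\sum_k\kappa_k'(J_k')^{\otimes4}
 -c_4\sum_k\kappa_kJ_k^{\otimes4}\Big|\le z .
\]
If $z$ is smaller than a constant, then $|J'-J|\lesssim z$. When $z=0$, no bound on
$\kappa'$ is needed.
\end{lemma}

\begin{proof}
By the polar decomposition, $J^{-1}J'$ is within $O(z)$ of an orthogonal matrix, with
columns $o_l$, say. Applying $J^{-1}$ to each index of the tensors gives
\[
 \Big|\sum_l\kappa_l'o_l^{\otimes4}-c_4\sum_k\kappa_ke_k^{\otimes4}\Big|\lesssim z .
\]
Take $k$ with $|\kappa_k|\ge1/L$, and choose $l$ with $(o_l^\top e_k)^2\ge1/d$.
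Contracting with $o_l\otimes o_l\otimes e_k$ yields
\[
 |\kappa_l'(o_l^\top e_k)\,o_l-c_4\kappa_k(o_l^\top e_k)^2e_k|\lesssim z .
\]
Hence $e_k$ is within $O(z)$ of the line through $o_l$, and so of $\pm o_l$. This matches at
least $d-1$ distinct columns, and orthogonality matches the last. Thus $J'$ is within $O(z)$
of a signed column permutation of $J$. By Lemma~\ref{lem:stab}(ii), for small $z$ the matrix
$J'$ can be ordered only if that signed permutation is the identity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:id}}

\begin{proof}
Part (i) is Lemma~\ref{lem:ica} with $z=0$. For (ii), let $V=G^\circ+U$ and let $\phi$ be the
standard normal density. Differentiating $\rho(v)=\E\phi(v-U)$ gives
\[
 \E(G^\circ\mid V=v)=-\frac{\nabla\rho}{\rho}(v),\qquad
 \E(G^\circ G^{\circ\top}-\Id\mid V=v)=\frac{\nabla^2\rho}{\rho}(v).
\]
Hence $\E(G^\circ\mid V)=\nabla\psi(V)$ and $\Id-\Var(G^\circ\mid V)=\nabla^2\psi(V)$. The error
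$e$ does not change the conditional mean and adds the same matrix to both variances. Since
$V=r(T)$, the two identities follow. The chain rule gives $\nabla m=\Delta\nabla r$.

The density $\rho$ tends to zero at infinity, so there is a ball about the origin on whose
boundary $\psi>\psi(0)+1$. For all small $y$, the function $\psi(v)-y^\top v$ has an interior
minimum on this ball. The range of $\nabla\psi$ thus contains an open set, and Sard's theorem
shows that $\det\nabla^2\psi$ is not identically zero. This determinant is real analytic, so it
is nonzero on a dense open set. As $r$ is a homeomorphism, the same holds for $\det\Delta$.

Continuity now determines $\nabla r$ everywhere, and $r(0)=0$ determines $r$, hence $f$. The law
of $r(T)$ gives $\rho$. Dividing its Fourier transform by that of $\phi$ gives the law of $U$.
\end{proof}

\section{Proofs of the upper bounds}

\subsection{Proof of Proposition~\ref{prop:score}}

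\begin{proof}
We use Markov's inequality a bounded number of times, each time with a sufficiently small
failure probability. Index the LD blocks by $\nu$. Let $\alpha_j\in\R^d$ be the $j$th row of
$\alpha$, and put
\[
 G_\nu=\sum_{j\in\nu}\alpha_jZ_j,\qquad g_\nu=\sum_{j\in\nu}|\alpha_j|,\qquad
 u_j=\sum_lR_{jl}\alpha_l,\qquad c_4=\frac1N\sum_{j,l}R_{jl}^4\in[1,L].
\]

\emph{Step 1: the direct effects.}
With the required probability, $\sum_\nu g_\nu^8\lesssim N^{-3}$. H\"older's inequality then gives
\begin{equation}\label{eq:g}
 \sum_\nu g_\nu^k\lesssim N^{1-k/2}\qquad(0\le k\le8).
\end{equation}
Each of $\alpha^\top R\alpha$, $\sum_ju_j^{\otimes2}$ and $N\sum_ju_j^{\otimes4}$ is a sum over
independent blocks with variance $O(1/N)$. We may therefore assume that they are within
$O(N^{-1/2})$ of their means, which are
\begin{equation}\label{eq:means}
 \Id,\qquad \bar\ell\,\Id,\qquad \bar\ell_2\Pi(\Id)+c_4\sum_k\kappa_ke_k^{\otimes4}.
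\end{equation}
Fix such an $\alpha$. If $F$ has bounded derivatives up to order three, then
\begin{equation}\label{eq:lind}
 \E F(G)=\E F(G^\circ)+O(N^{-1/2}).
\end{equation}
Indeed, replacing the $G_\nu$ one at a time by Gaussian vectors with the same covariance costs
$O(\sum_\nu g_\nu^3)$. Changing the Gaussian covariance from $\alpha^\top R\alpha$ to $\Id$ costs
$O(N^{-1/2})$.

\emph{Step 2: the marginal associations.}
Let $\Gamma_j=\E(Z_jT)$ with $j\in\nu$. Since $Z_j$ is centred and independent of $V-G_\nu$,
\[
 \Gamma_j=\E[Z_j\{S(V)-S(V-G_\nu)\}]=\{\E A(V)\}u_j+O(g_\nu^2),
 \qquad|\Gamma_j|\lesssim g_\nu .
\]
Here we used that $A$ is bounded and Lipschitz and that $\E(Z_jG_\nu)=u_j$. The $L^1$ bounds in
Assumption~\ref{as:U} allow us to apply \eqref{eq:lind} to $F(g)=\int A(v)\rho_U(v-g)\,dv$. Thus
$\E A(V)=J+O(N^{-1/2})$ and $\Gamma_j=Ju_j+O(g_\nu^2+N^{-1/2}g_\nu)$. By \eqref{eq:g} and
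\eqref{eq:means}, up to errors $O(N^{-1/2})$,
\begin{equation}\label{eq:pop}
\begin{gathered}
 \sum_j\Gamma_ju_j^\top\approx\bar\ell J,\qquad
 \sum_j\Gamma_j^{\otimes2}\approx\bar\ell JJ^\top,\\
 N\sum_j\Gamma_j^{\otimes4}\approx\bar\ell_2\Pi(JJ^\top)+c_4\sum_k\kappa_kJ_k^{\otimes4}.
\end{gathered}
\end{equation}

\emph{Step 3: sampling error.}
Block independence gives $\E(y^\top Z)^4\lesssim|y|^4$, and $|T|\lesssim|V|$ gives
$\E|T|^4\lesssim1$. By the Cauchy--Schwarz inequality, each column of the $N\times d$ error matrix
$\wh\Gamma^{(a)}-\Gamma$ has a covariance matrix of operator norm $O(1/n)$.

Expand an entry of $\wh M_4$ into signal and error factors. A term with $k\ge1$ error factors has the
form $N\sum_j\gamma_j\prod_ae_j^{(a)}$, where the error vectors $e^{(a)}$ are centred and independent
and $\gamma_j$ is a product of $4-k$ entries of $\Gamma_j$. By \eqref{eq:g},
$|\gamma|^2\lesssim N^{k-3}$. The vector $(\prod_ae_j^{(a)})_j$ is centred, and its covariance is the
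Hadamard product of $k$ covariance matrices, which has operator norm $O(n^{-k})$. The term therefore has
second moment $O\{N^{-1}(N/n)^k\}=O(\delta^2)$. The same calculation applies to $\wh M_2$. Moreover,
$\sum_j(\wh\Gamma_j^{(1)}-\Gamma_j)u_j^\top$ has second moment $O(1/n)$, and
$\E|\wh\Gamma_j^{(1)}-\Gamma_j|^4\lesssim n^{-2}$.

We may thus assume that $\sum_j\wh\Gamma_j^{(1)}u_j^\top$, $\wh M_2$ and $\wh M_4$ are within $O(\delta)$
of the right-hand sides of \eqref{eq:pop}, and that $\sum_j|\wh\Gamma_j^{(1)}|^4\lesssim\sigma^4/N$.
The criterion \eqref{eq:ica} is then $O(\delta)$ at $(J,c_4\kappa)$, and so also at its minimiser.
Lemma~\ref{lem:ica} gives $|\wh J-J|\lesssim\delta$.

\emph{Step 4: the score.}
Now fix folds 1--4. Write $P=\sum_\nu P_\nu$ by blocks, and put
$p_\nu=\sum_{j\in\nu}|\wh\Gamma_j^{(1)}|$ and $C_\nu=\E P_\nu G_\nu^\top$. Then $|P_\nu|\lesssim p_\nu$.
Step 3 and H\"older's inequality give
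\begin{equation}\label{eq:pg}
 \sum_\nu C_\nu=\Id+O(\delta),\qquad
 \sum_\nu p_\nu^kg_\nu^l\lesssim\sigma^kN^{1-(k+l)/2}\quad(k+l\le4).
\end{equation}
In particular $\sum_\nu p_\nu^2\lesssim\sigma^2$, and Hoeffding's inequality gives $\|P\|_q\lesssim\sigma$.

Let $F(g)=\rho_U(v-g)$. Expanding about $G-G_\nu$ as in Step 2,
\[
 \E\{P_\nu F(G)\}=C_\nu\E\nabla F(G)+O(p_\nu g_\nu^2).
\]
Summation yields $\E\{PF(G)\}=\E\nabla F(G)+O(\delta)$. For the second moment, the terms within a block
satisfy
\[
 \E\{(P_\nu P_\nu^\top-\E P_\nu P_\nu^\top)F(G)\}=O(p_\nu^2g_\nu).
\]
For $\nu\ne\mu$, put $G'=G-G_\nu-G_\mu$. As $P_\nu$ and $P_\mu$ are centred, in
$\E\{P_\nu P_\mu^\top F(G)\}$ we may replace $F(G)$ by
\[
 F(G)-F(G'+G_\nu)-F(G'+G_\mu)+F(G')
 =G_\nu^\top\nabla^2F(G')G_\mu+O\{g_\nu g_\mu(g_\nu+g_\mu)\}.
\]
Since $\E\nabla^2F(G')=\E\nabla^2F(G)+O(g_\nu+g_\mu)$, it follows that
\[
 \E\{P_\nu P_\mu^\top F(G)\}=C_\nu\{\E\nabla^2F(G)\}C_\mu^\top
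 +O\{p_\nu p_\mu g_\nu g_\mu(g_\nu+g_\mu)\}.
\]
Adding the missing main terms with $\nu=\mu$ costs $O(\sum_\nu p_\nu^2g_\nu^2)$. By \eqref{eq:pg}, all these
errors sum to $O(\sigma^2N^{-1/2})$, and
\[
 \E\{(PP^\top-\Sigma_P)F(G)\}=\E\nabla^2F(G)+O(\delta).
\]
Finally, apply \eqref{eq:lind} to $F$, $\nabla F$ and $\nabla^2F$. Their means at $G^\circ$ are $\rho(v)$,
$-\nabla\rho(v)$ and $\nabla^2\rho(v)$, which proves \eqref{eq:score}.
\end{proof}

\subsection{Proof of sufficiency in Theorem~\ref{thm:threshold}}

\begin{proof}
The condition of the theorem is equivalent to $\delta\to0$. Let $\Theta$ be the set of pairs $\theta$ that
satisfy Assumption~\ref{as:f} and $\E|U|^4\le L$. It is compact by the theorems of Arzel\`a--Ascoli and
Prokhorov. Choose continuous, compactly supported functions $\varphi_1,\varphi_2,\dots$ that determine
locally finite signed measures on $\R^d$, and put
\[
 a_i(\theta)=\int\varphi_i\{S(v)\}\,(\rho,\;-\nabla\rho,\;\nabla^2\rho)(v)\,dv .
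\]
If $\theta'\to\theta$, then $S'\to S$ locally uniformly by the contraction property, and $\rho'$ and its
derivatives converge boundedly and pointwise. The integrands vanish outside a fixed compact set, since
$|v|\lesssim|S(v)|$. Hence each $a_i$ is continuous.

The sequence $a(\theta)=(a_i(\theta))_i$ determines the law of $S(G^\circ+U)$, which has full support, and
the continuous densities $m$ and $Q$ with respect to that law. By \eqref{eq:mDQ} and
Theorem~\ref{thm:id}(ii), it determines $\theta$. Give sequences the metric
$\sum_i2^{-i}\min(1,|a_i-a_i'|)$. Then $a$ is a continuous injection on a compact space, so its inverse is
uniformly continuous.

Let $\wh a_i$ be the average over fold 6 of $\varphi_i(T)(1,P,PP^\top-\wh\Sigma)$. Condition on $\alpha$ and
folds 1--4, in the event of Proposition~\ref{prop:score}. For any function $Y$ of $Z$,
\[
 \E\{\varphi_i(T)Y\}=\int\varphi_i\{S(v)\}\,\E\{Y\rho_U(v-G)\}\,dv .
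\]
Thus $\wh a_i$ has bias $O(\delta)$ and variance $O(\sigma^4/n)=O(\delta^2)$, with constants depending on $i$.
As $\eta$ is arbitrary, $\wh a\to a(\theta)$ in probability, uniformly over $\mathcal P$. Enumerate a countable
dense subset of $\Theta$, and let $\wh\theta$ be its first element that minimises the distance from
$a(\cdot)$ to $\wh a$ up to $\delta$. Then $a(\wh\theta)\to a(\theta)$, and hence $\wh\theta\to\theta$, in
probability and uniformly over $\mathcal P$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}(i)}

We use a standard bound for local least squares.

\begin{lemma}\label{lem:ls}
Take $\lfloor n/6\rfloor$ independent copies of $(T,Y)$, a set $\cC$, and $n_\cC=\lfloor n/6\rfloor\Pp(T\in\cC)$.
Let $\mathbf x(T)$ be a bounded feature vector of fixed length with first entry one, such that
$\E(\mathbf x\mathbf x^\top\mid T\in\cC)\succeq c\Id$. Suppose that, on $\{T\in\cC\}$,
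\[
 \E(Y\mid T)=\beta^\top\mathbf x(T)+\omega(T),\qquad
 \E\{|Y-\E(Y\mid T)|^q\mid T\}\le\varsigma^q,
\]
where $q\ge2$, $\varsigma\ge1$ and the intercept satisfies $|\beta_0|\le C_0$. Then the clipped least-squares
intercept from the observations in $\cC$ satisfies
\[
 \|\wh\beta_0-\beta_0\|_q\lesssim\varsigma n_\cC^{-1/2}+\{\E(|\omega(T)|^q\mid T\in\cC)\}^{1/q}.
\]
\end{lemma}

\begin{proof}
By clipping, we may assume $n_\cC\ge1$. By Bernstein's inequality,
$n_\cC^{-1}\sum_{T_i\in\cC}\mathbf x_i\mathbf x_i^\top\succeq(c/2)\Id$ except on an event of probability
$O(e^{-c'n_\cC})$, on which the clipped error is bounded. Outside that event, the error is at most a constant times
\[
 n_\cC^{-1}\Big|\sum_{T_i\in\cC}\mathbf x_i\otimes\{Y_i-\E(Y_i\mid T_i)\}\Big|
 +n_\cC^{-1}\sum_{T_i\in\cC}|\omega(T_i)| .
\]
Rosenthal's inequalities for centred and for nonnegative summands bound these two terms as stated.
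\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(i)]
As $\wh\vartheta,\vartheta\in\cK$, we may assume that $\eps$ is smaller than any given constant. Condition on $\alpha$
and folds 1--4, in the event of Proposition~\ref{prop:score} with $\eta/2$ in place of $\eta$. The density of $V$ is
$\E\rho_U(v-G)$, and $\E(Y\mid V=v)=\E\{Y\rho_U(v-G)\}/\E\rho_U(v-G)$ for any function $Y$ of $Z$. It follows that, for
$t'\in[-L-2,L+2]^d$, the density of $T$ is bounded above and below, and
\begin{gather*}
 \E(P\mid T=t')=m(t')+O(\delta),\qquad \E(|P|^q\mid T=t')\lesssim\sigma^q,\\
 \E(PP^\top-\Sigma_P\mid T=t')=Q(t')+O(\delta).
\end{gather*}
The bandwidths satisfy
\begin{equation}\label{eq:bw}
 h^s=b^{2s}=\eps,\qquad \frac{\sigma^2}{nh^d}\le\eps^2,\qquad
 \frac{\sigma^4}{nb^d}=\frac{\sigma^3}{\sqrt n}\cdot\frac{\sigma}{\sqrt{nh^d}}\le\delta\eps\le\eps^2 .
\end{equation}
In Steps 1--3, $t$ denotes a generic point and $q\ge2$ is arbitrary.

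\emph{Step 1: the conditional mean.}
On $\cC_h(t)$, the function $m$ is within $O(h^s)$ of its Taylor polynomial of degree $s-1$. The Gram condition in
Lemma~\ref{lem:ls} follows from the bounds on the density of $T$. Writing $e=\wh m-m$, we obtain
\begin{equation}\label{eq:mhat}
 \|e(t)\|_q\lesssim\eps\qquad(t\in[-L-1,L+1]^d).
\end{equation}

\emph{Step 2: the conditional variance.}
Fix $t\in\cK$. By \eqref{eq:reg} and the inverse function theorem, $\nabla\psi$ has a local inverse near $r(t)$. It is
defined on a ball of fixed radius about $m(t)$ and has bounded derivatives up to order $2s$. Composing it with
$\nabla^2\rho/\rho$ gives a Taylor polynomial $\Lambda$ of degree less than $2s$, with bounded coefficients and
$\Lambda(0)=Q(t)$, such that
\[
 Q(t')=\Lambda\{by(t')\}+O(b^{2s}),\qquad y(t')=\{m(t')-m(t)\}/b,\qquad t'\in\cC_b(t).
\]
Let $\wh y$ be the clipped regressor of Section~\ref{sec:est}. Since $|y|\le C_0$,
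\[
 b\,|\wh y(t')-y(t')|\le|e(t')|+|e(t)| .
\]
Given fold 5, the response has conditional mean $\Lambda\{b\wh y(T)\}+\omega(T)$, where
\[
 |\omega(t')|\lesssim\eps+|\wh\Sigma-\Sigma_P|+|e(t')|+|e(t)| .
\]
We have $\|\wh\Sigma-\Sigma_P\|_q\lesssim\sigma^2n^{-1/2}\le\eps$. By \eqref{eq:mhat} and Fubini's theorem, the mean over
fold 5 of $\E\{|\omega(T)|^q\mid T\in\cC_b(t)\}$ is $O(\eps^q)$.

It remains to check the Gram condition. We have $y(t')=\nabla m(t)(t'-t)/b+O(b)$, and $\nabla m=\Delta\nabla r$ is bounded
with a bounded inverse. For small $b$, the Gram matrix of the monomials in $y(T)$ is therefore bounded below by $c\Id$.
Replacing $y$ by $\wh y$ changes it by a matrix whose $L^{2q}$ norm over fold 5 is $O(\eps/b)=O(\eps^{1/2})$. The lower
bound $(c/2)\Id$ thus fails with probability $O(\eps^q)$, and in that case the clipped error is bounded.
Lemma~\ref{lem:ls} with $\varsigma\asymp\sigma^2$, together with \eqref{eq:bw}, gives $\|\wh Q(t)-Q(t)\|_q\lesssim\eps$.

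We may take $C_0\ge2\sup_\cK|\Delta^{-1}|$. Then $|\wh W-\Delta^{-1}|\lesssim|\wh\Delta-\Delta|$, so
\begin{equation}\label{eq:What}
 \|\wh W(t)-\Delta(t)^{-1}\|_q\lesssim\eps\qquad(t\in\cK).
\end{equation}

\emph{Step 3: integration.}
For $t\in\cK$, let a subscript $i$ denote evaluation at $t^i=it/M$. Then
\begin{align*}
 \wh r(t)={}&\sum_i\Delta_i^{-1}(m_i-m_{i-1})+\sum_i\Delta_i^{-1}(e_i-e_{i-1})\\
 &+\sum_i(\wh W_i-\Delta_i^{-1})(\wh m_i-\wh m_{i-1}).
\end{align*}
The functions $\Delta^{-1}$ and $\nabla m$ are bounded and Lipschitz on $\cK$, and their product is $\nabla r$. The first
sum is therefore $r(t)+O(1/M)$. After summation by parts, the second is $O(|e_0|+|e_M|+M^{-1}\sum_i|e_i|)$. In the third,
both factors have $L^{2q}$ norm $O(\eps)$ by \eqref{eq:mhat} and \eqref{eq:What}, so the sum has $L^q$ norm $O(M\eps^2)$.
Writing $\Xi=|\wh r-r|$, we conclude that $\|\Xi(t)\|_q\lesssim\eps$ for all $t\in\cK$.

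\emph{Step 4: the counterfactual.}
Let $t$ again be the given trait vector, and let $t^\flat$ be the grid point nearest to $\vartheta$. By
Lemma~\ref{lem:stab}(i) and the definition of $\wh\vartheta$,
\[
 |\wh\vartheta-\vartheta|\lesssim|r_{\cI^c}(\wh\vartheta)-r_{\cI^c}(t)|
 \lesssim\Xi(\wh\vartheta)+\Xi(t)+\Xi(t^\flat)+\eps .
\]
Suppose $|\wh\vartheta-\vartheta|>C\eps$ with $C$ large. Then either $\Xi(t)+\Xi(t^\flat)\ge cC\eps$, or some grid point $t'$
with $|t'-\vartheta|>C\eps$ has $\Xi(t')\ge c|t'-\vartheta|$. There are $O(k^{d-1})$ grid points at distance between $k\eps$
and $(k+1)\eps$ from $\vartheta$. By Markov's inequality with $q=d+1$, the probability is
$O(C^{-q}+\sum_{k\ge C-1}k^{d-1-q})=O(1/C)$. Choose $C$ to make this at most $\eta/2$.
\end{proof}

\section{Proofs of the lower bounds}

\subsection{The base model}

Relabel the traits so that $1\in\cI$, $x_1\ne t_1$ and $2\notin\cI$. In the base model,
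$f_k(t_{-k},v)=v$ and $U\sim\mathbb N(0,\Id)$. Thus $T=V$, $\rho$ is the
$\mathbb N(0,2\Id)$ density, $\nabla^2\psi=\Id/2$, and the counterfactual is
$t^\circ=(x,t_{\cI^c})\ne t$.

Let $\zeta$ be an even, smooth, compactly supported function on $\R$ with integral one. Give
every $\xi_{jk}$ the density $p=\phi+a\zeta^{(4)}$, where $a>0$ is small enough that $p>0$. This
law has mean zero, variance one and fourth cumulant $24a$. Define the bounded functions
\[
 \tau(y)=\frac{\phi-a(y\zeta'''-\zeta'')}{p},\qquad
 \tau_2(y)=-\frac{a(y\zeta'-3\zeta+\zeta'')}{p}.
\]
Differentiation gives $(\tau p)'=-yp$ and $(\tau_2p)''=(\tau-1)p$. Hence $\E\tau(\xi)=1$ and, for
smooth $H$ with bounded derivatives,
\begin{equation}\label{eq:stein}
 \E\{\xi H(\xi)\}=\E\{\tau(\xi)H'(\xi)\},\qquad
 \E[\{\tau(\xi)-1\}H(\xi)]=\E\{\tau_2(\xi)H''(\xi)\}.
\end{equation}

We consider two families of models $T=\Phi_\gamma(V)$, where $(\Phi_\gamma)$ is a one-parameter group
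and the laws of $Z$, $\xi$ and $U$ stay fixed. Let $F$ be a smooth, compactly supported function of the
full data with $|F|\le1$, and put
\[
 F_\gamma=F\{Z_1,\dots,Z_n,\Phi_\gamma(V_1),\dots,\Phi_\gamma(V_n)\}.
\]
From here on, $i$ and $l$ index individuals. A bound $|\partial_\gamma\E F_\gamma|\le I$ for all such $F$
and all $\gamma$ implies that the data laws at $0$ and $\gamma$ are within $\gamma I$ in total variation.

\subsection{Rotation of the sources}

\begin{lemma}\label{lem:rot}
There are two linear models in $\mathcal P_{\rm reg}$, with the same laws of $U$ and $\xi$, whose data laws
are within $1/2$ in total variation and whose coefficients and counterfactuals differ by at least
$c\min(1,\delta)$.
\end{lemma}

\begin{proof}
Let $\Phi_\gamma$ be the rotation by angle $\gamma$ in the first two coordinates. Then
$r_2(t')=t'_2\cos\gamma-t'_1\sin\gamma$, so the effect of trait 1 on trait 2 is $\tan\gamma$ and
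$\vartheta_2=t_2+(x_1-t_1)\tan\gamma$. For large $L$ and $\gamma$ below a constant, the model lies in
$\mathcal P_{\rm reg}$.

The law of $U$ is rotation invariant, so a further rotation of all the $V_i$ is equivalent to a rotation of all
the vectors $\xi_j$. Writing $\partial_{jk}=\partial/\partial\xi_{jk}$, we obtain
\begin{equation}\label{eq:rot}
 \partial_\gamma\E F_\gamma=\sum_j\E\{(\xi_{j1}\partial_{j2}-\xi_{j2}\partial_{j1})F_\gamma\}.
\end{equation}
Integrating by parts in $\xi$ expresses this as
\[
 \E\Big[F_\gamma\sum_j\Big\{\xi_{j2}\frac{p'}p(\xi_{j1})-\xi_{j1}\frac{p'}p(\xi_{j2})\Big\}\Big].
\]
The summands are independent and centred with finite variance, so $|\partial_\gamma\E F_\gamma|\lesssim\sqrt N$.

Alternatively, apply the two identities in \eqref{eq:stein} in turn to \eqref{eq:rot}:
\begin{align*}
 \partial_\gamma\E F_\gamma
 &=\sum_j\E[\{\tau(\xi_{j1})-\tau(\xi_{j2})\}\,\partial_{j1}\partial_{j2}F_\gamma]\\
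 &=\sum_j\E\{\tau_2(\xi_{j1})\,\partial_{j1}^3\partial_{j2}F_\gamma
   -\tau_2(\xi_{j2})\,\partial_{j1}\partial_{j2}^3F_\gamma\}.
\end{align*}
Let $z_j=N^{-1/2}(Z_{1j},\dots,Z_{nj})^\top$ and $U_{\cdot k}=(U_{1k},\dots,U_{nk})^\top$. On functions of $(Z,V)$,
the operator $\partial_{jk}$ is the derivative with respect to $U_{\cdot k}$ in the direction $z_j$. Gaussian
integration by parts turns the first of the two sums into $\E\{F_\gamma\sum_j\tau_2(\xi_{j1})H_j\}$, where
\[
 H_j=\{(z_j^\top U_{\cdot1})^3-3|z_j|^2z_j^\top U_{\cdot1}\}\,z_j^\top U_{\cdot2},\qquad
 \E(H_jH_{j'}\mid Z,\xi)=6(z_j^\top z_{j'})^4 .
\]
The second sum is symmetric to the first. Hence
$|\partial_\gamma\E F_\gamma|^2\lesssim\sum_{j,j'}\E(z_j^\top z_{j'})^4$. Each of the $O(N)$ pairs within a block
contributes $O(n^4/N^4)$. For a pair in different blocks, $Nz_j^\top z_{j'}$ is a sum of $n$ independent, bounded,
centred variables, so the pair contributes $O(n^2/N^4)$. The total is $O(n^4/N^3+n^2/N^2)=O(1+n^4/N^3)$.

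Thus $|\partial_\gamma\E F_\gamma|\lesssim I=\min(\sqrt N,\,1+n^2/N^{3/2})$. Since $1/I\asymp\min(1,\delta)$, taking
$\gamma=c'/I$ with small $c'$ completes the proof.
\end{proof}

\subsection{A local deformation of the structural equations}

\begin{lemma}\label{lem:twist}
There are two models in $\mathcal P_{\rm reg}$ whose data laws are within $1/2$ in total variation and whose
counterfactuals differ by at least $c\min(1,n_{\rm eff}^{-s/(2s+d)})$.
\end{lemma}

\begin{proof}
In this proof, let $h=\min\{n_{\rm eff}^{-1/(2s+d)},1,|t-t^\circ|/2\}$. Take a smooth function $\chi$ supported in the
unit ball, with $\chi(y)=y_1$ for $|y|\le1/2$. Put $\chi_h(v)=\chi\{(v-t^\circ)/h\}$ and
\[
 X=h^{s+1}\rho^{-1}\,(-\partial_2\chi_h,\;\partial_1\chi_h,\;0,\dots,0)^\top .
\]
Then $|X|\lesssim h^s$, and the derivatives of $X$ up to order $s$ are bounded. Also $\dv(\rho X)=0$, that is,
$\dv X(v)=X(v)^\top v/2$.

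Let $\Phi_\gamma$ be the flow of $X$. By Gr\"onwall's inequality, $\Phi_{\pm\gamma}$ are within $O(\gamma)$ of the
identity in $C^s$. By the implicit function theorem, $r=\Phi_{-\gamma}$ defines structural functions within $O(\gamma)$
of the base functions in $C^s$. If $r(0)\ne0$, subtract $r(0)$ from both $r$ and $U$; this changes neither the data nor the
counterfactual. For large $L$ and $\gamma$ below a constant, the model therefore lies in $\mathcal P_{\rm reg}$.

The flow fixes $t$. Within distance $h/2$ of $t^\circ$ we have $X=h^s\rho^{-1}e_2$. For small $\gamma$, the point
$\Phi_\gamma(t^\circ)$ thus differs from $t^\circ$ only in its second coordinate, by an amount of order $\gamma h^s$. It
satisfies \eqref{eq:cf}, so it is the new counterfactual. It remains to show that
\begin{equation}\label{eq:tw}
 |\partial_\gamma\E F_\gamma|^2\lesssim\min(n,n^2/N)\,h^{2s+d}.
\end{equation}
The right-hand side is at most $2n_{\rm eff}h^{2s+d}\le2$, so a small constant $\gamma$ will then prove the lemma.

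Since Gaussian densities and their products with $|u|^2$ are bounded,
\begin{equation}\label{eq:X2}
 \E\{|X(V)|^2(1+|U|^2)\mid Z,\xi\}\lesssim h^{2s+d}.
\end{equation}
The group property gives $\partial_\gamma F_\gamma=\sum_iX(V_i)^\top\nabla_{V_i}F_\gamma$. Integrating by parts in $U_i$,
\begin{align}
 \partial_\gamma\E F_\gamma
 &=\E\Big[F_\gamma\sum_i\{X(V_i)^\top U_i-\dv X(V_i)\}\Big]\notag\\
 &=\frac12\E\Big\{F_\gamma\sum_iX(V_i)^\top(U_i-G_i)\Big\}.\label{eq:ibp}
\end{align}
Given $(Z,\xi)$, the summands in the first line are independent and centred. As $|\dv X|\lesssim|X|$, \eqref{eq:X2} gives
$|\partial_\gamma\E F_\gamma|^2\lesssim nh^{2s+d}$. This proves \eqref{eq:tw} for $n\ge N$.

For $n<N$, we show that the terms in $U_i$ and $G_i$ nearly cancel. Let $H=F_\gamma X_k(V_i)$, a function of $(Z,V)$, and
recall that $G_{ik}=N^{-1/2}\sum_jZ_{ij}\xi_{jk}$. Apply the first identity in \eqref{eq:stein} to each $\xi_{jk}$, write
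$\partial_{jk}$ as a derivative in $U_{\cdot k}$, and integrate by parts in $U_{\cdot k}$. This gives
\[
 \E(G_{ik}H)=\E\Big(H\sum_lK^{(k)}_{il}U_{lk}\Big),\qquad
 K^{(k)}_{il}=\frac1N\sum_j\tau(\xi_{jk})Z_{ij}Z_{lj}.
\]
By \eqref{eq:ibp}, $|\partial_\gamma\E F_\gamma|$ is at most the sum over $k$ of
\begin{equation}\label{eq:two}
 \E\Big|\sum_iX_k(V_i)U_{ik}(1-K^{(k)}_{ii})\Big|
 +\E\Big|\sum_{i\ne l}X_k(V_i)K^{(k)}_{il}U_{lk}\Big| .
\end{equation}
The variable $K^{(k)}_{ii}$ has mean one and, by block independence, variance $O(1/N)$. By the Cauchy--Schwarz inequality
and \eqref{eq:X2}, the first term is $O(nN^{-1/2}h^{s+d/2})$.

For the second term, condition on $\xi$, so that individuals are independent and identically distributed. The sum is
$\sum_{i\ne l}\mathbf a_i^\top\mathbf b_l$, where
\[
 \mathbf a_i=X_k(V_i)Z_i,\qquad
 \mathbf b_l=N^{-1}U_{lk}\,\big(\tau(\xi_{jk})Z_{lj}\big)_{j=1}^N .
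\]
Here $\E\mathbf b_l=0$, the covariance of $\mathbf b_l$ has operator norm $O(N^{-2})$, and
$\E|\mathbf a_i|^2\lesssim Nh^{2s+d}$. The mean $\bar{\mathbf a}=\E\mathbf a_i$ satisfies
$|\bar{\mathbf a}|^2\lesssim h^{2s+d}$, because $(y^\top\bar{\mathbf a})^2\le y^\top Ry\,\E X_k(V)^2$. Decompose the sum as
\[
 \sum_{i\ne l}(\mathbf a_i-\bar{\mathbf a})^\top\mathbf b_l+(n-1)\sum_l\bar{\mathbf a}^\top\mathbf b_l .
\]
In the first part, terms with different unordered pairs $\{i,l\}$ are uncorrelated, so its second moment is
$O(n^2N^{-1}h^{2s+d})$. The second part has second moment $O(n^3N^{-2}h^{2s+d})$, which is no larger when $n<N$. Both terms
of \eqref{eq:two} are therefore $O(nN^{-1/2}h^{s+d/2})$, and \eqref{eq:tw} follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}(ii) and of necessity in
Theorem~\ref{thm:threshold}}

\begin{proof}
Suppose two data laws are within $1/2$ in total variation and their targets are at distance at least $2z$. The events that
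an estimator lies at distance less than $z$ from the respective targets are disjoint. Under one of the two laws, the error
is therefore at least $z$ with probability at least $1/4$. Apply this to whichever of Lemmas~\ref{lem:rot}
and~\ref{lem:twist} gives the larger separation. That separation is at least a constant multiple of $\eps$, which proves
Theorem~\ref{thm:rate}(ii).

If the condition of Theorem~\ref{thm:threshold} fails, then $\delta$ is bounded away from zero along a subsequence. Along
it, Lemma~\ref{lem:rot}, applied with any fixed intervention, gives two linear models whose coefficients stay separated and
whose data laws are within $1/2$ in total variation. No estimator is uniformly consistent over these pairs.
\end{proof}

\end{document}
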